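# Uniqueness and regularity of multipliers and convergence rates for source term representation with purely time-dependent control

Claude

*Autonomous unpublished manuscript*

We study the source term representation of a linear-quadratic heat control problem with one time-dependent control, a control bound $u\le u_b$, and pointwise state constraints. Neitzel proved that a Slater condition yields Lagrange multipliers for the regularized problem, the multiplier of the control bound being a measure. We show that the multipliers are unique for every nonzero shape function. If $u_b(T)>0$, the Slater condition is also necessary for their existence, and it is equivalent to the existence of one feasible auxiliary control in $L^2(0,T,H_0^1(\Omega))$. If $u_b(T)=0$, there is no Slater point, and we obtain multipliers from this feasibility condition and one inequality at the final time. For sufficiently regular bounds, the measure has an $L^p$ density near every interior time at which the mixed constraints are inactive on part of the region where the control acts. This restriction cannot be dropped in general. Finally, for a bounded shape function, regular bounds with $u_b(T)\ge0$, and a Slater point of the original problem, we prove the regularization error estimate $O(\varepsilon^{1/4}+(\lambda^2/\varepsilon)^{1/(n+4)})$ and show that it is sharp.

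## 1 Introduction

This paper is concerned with the model problem

$$\min J(y,u)=\frac12\|y-y_d\|^2_{L^2(Q)}+\frac\nu2\|u\|^2_{L^2(I)}\tag{1.1}$$

on $I=(0,T)$ and $Q=I\times\Omega$, $\Omega\subset\mathbb R^n$, governed by

$$y_t-\Delta y=u(t)e(x)\ \text{ in }Q,\qquad y=0\ \text{ on }I\times\Gamma,\qquad y(0)=0\ \text{ in }\Omega,\tag{1.2}$$

with a fixed shape function $e$ and the constraints

$$y_a\le y\le y_b\ \text{ in }Q,\qquad u\le u_b\ \text{ in }I.\tag{1.3}$$

Multipliers of pointwise state constraints are in general measures; see [3] for time-dependent controls. The Lavrentiev regularization of [12] requires control and state to share a domain. Tröltzsch and Yousept [19, 20] and Neitzel and Tröltzsch [14] therefore substituted $u=S^*v$ in boundary control problems, where $S$ is the control-to-state map. They add $\frac\varepsilon2\|v\|^2_{L^2(Q)}$ to the objective and impose $y_a\le\lambda v+y\le y_b$. Neitzel [13] applied this to (1.1)–(1.3), where the control bound turns into a state constraint that is pointwise in time, as in [11]. Her main result, [13, Theorem 3.3], assumes a Slater point of the regularized problem. It provides $L^2$ multipliers for the mixed constraints and a measure $\eta$ for the control bound. Convergence is left open there, and is expected under an approximability assumption on the optimal control.

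We improve this theorem in three respects.

1. **Existence and uniqueness (Theorem 3.5).** For $e\ne0$ the multipliers are unique. For $u_b(T)>0$ they exist if and only if the Slater condition holds, and this is the case if and only if some $v\in L^2(I,H_0^1(\Omega))$ is feasible. With one additional terminal inequality, the latter condition also gives multipliers for $u_b(T)=0$. This case contains the sign constraint $u\le0$ and is excluded in [13].
2. **Regularity (Theorem 3.6).** Let $u_b\in W^{2,p}$ and $y_a,y_b\in W^{1,p}(I,L^2(\Omega))$, $2\le p<\infty$. Then $\eta$ is an $L^p$ function near each interior time at which the mixed constraints are inactive on a part of $\{e\neq0\}$ of positive measure. No smoothness of $e$ is needed, and $p=\infty$ is allowed if $e\in H^\alpha(\Omega)$ for some $\alpha>0$. Without the inactivity condition, every nonnegative measure with compact support in $I$ occurs as $\eta$.
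3. **Vanishing regularization (Section 4).** Under Assumption 2.4, which concerns only the original problem, we prove convergence at a sharp rate, with no approximability assumption. The best worst-case coupling is $\varepsilon=\lambda^{8/(n+8)}$, with error $O(\lambda^{2/(n+8)})$.

Necessity of Slater-type conditions is usually understood with respect to a whole class of objectives, cf. [21]. Here it holds for each individual $y_d$. Our proof uses Titchmarsh's convolution theorem [17], a familiar tool in inverse source problems.

For first-order state constraints in ordinary differential equations, multiplier regularity goes back to Hager [6]. For parabolic equations we mention the regularity results of Lasiecka [9] and of Christof and Vexler [2], and the continuity results of Bonnans and Jaisson [1] for integral constraints. The closest result is due to Leykekhman, Vexler, and Wagner [10, Corollary 3.13]. For the Stokes system with box constraints, they exclude Dirac contributions when the weight lies in the domain of the Stokes operator and its support reaches the boundary. We take from them the observation that box constraints are inactive near a Dirichlet boundary. Theorem 3.6 excludes all singular parts and admits rough weights. Testing a measure with second differences is borrowed from higher-order obstacle problems [5]. In Section 4, $\lambda v$ acts like the virtual control of [8], and we follow the strategy of [7] of estimating the constraint violation in the maximum norm.

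## 2 Assumptions and the unregularized problem

### 2.1 Preliminaries

The following is assumed throughout.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded interval, convex polygon, or convex polyhedron with boundary $\Gamma$. We have $T,\nu,\lambda,\varepsilon>0$, $y_d\in L^2(Q)$, $e\in L^2(\Omega)\setminus\{0\}$, and $u_b\in C([0,T])$. The bounds $y_a,y_b\in C(\bar Q)\cap L^2(I,H^1(\Omega))$ satisfy $y_a<y_b$ in $Q$, and $y_a<0<y_b$ on $[0,T]\times\Gamma$ and on $\{0\}\times\bar\Omega$.*

This is the setting of [13], with the zero initial state of (1.2) and without the trivial case $e=0$.

Let $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$. The norms of $H$, $L^2(I)$, and $L^2(Q)$ are $\|\cdot\|$, $\|\cdot\|_I$, and $\|\cdot\|_Q$, and inner products are marked in the same way. We write $\|\cdot\|_M$ for the total variation of a measure, $P$ for the pointwise projection onto $[y_a,y_b]$, and $\operatorname{supp}e\subset\bar\Omega$ for the essential support of $e$. Differences in time are denoted by

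$$\partial_h\phi(t)=\frac{\phi(t+h)-\phi(t)}h,\qquad \Delta_h\phi(t)=\phi(t+h)-2\phi(t)+\phi(t-h).$$

Let $A=-\Delta$ with $D(A)=H^2(\Omega)\cap V\subset C(\bar\Omega)$, and let $\mathcal E(t)=\exp(-tA)$. On the whole time axis we set

$$\mathcal S\phi(t)=\int_{-\infty}^t\mathcal E(t-s)\phi(s)\,ds,\qquad \mathcal S^*\phi(t)=\int_t^\infty\mathcal E(s-t)\phi(s)\,ds.$$

Further, $Bu=ue$, $B^*\phi=(\phi(\cdot),e)$, $S=\mathcal SB$, and $S^*=B^*\mathcal S^*$. In the control problems, arguments of these operators are extended by zero and values are restricted to $[0,T]$.

Put $k(t)=\mathcal E(t)e$ for $t>0$ and $k(t)=0$ for $t\le0$. For a finite measure $\xi$ on $[0,T]$ we define $S\xi=k*\xi$. Like $k$, this function lies in $L^\infty(\mathbb R,H)\cap L^2(\mathbb R,V)$. It solves the heat equation weakly with source $\xi\otimes e$, it is left-continuous in $H$, and

$$S\xi(t+)-S\xi(t)=\xi(\{t\})\,e,\qquad (S\xi,v)_Q=\langle S^*v,\xi\rangle\quad\forall v\in L^2(Q).\tag{2.1}$$

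**Proposition 2.2.**

(i) *For $1<p<\infty$, the operators $\mathcal S$ and $\mathcal S^*$ are bounded from $L^p(\mathbb R,H)$ to $W^{1,p}(\mathbb R,H)\cap L^p(\mathbb R,D(A))$.*

(ii) *The semigroup is positive and contractive on $L^\infty(\Omega)$, and $\|\mathcal E(t)\phi\|_\infty\le Ct^{-n/4}\|\phi\|$. For $j=1,2$, the norm of $A^j\mathcal E(t)$ on $H$ and on $L^\infty(\Omega)$ is at most $Ct^{-j}$.*

(iii) *For $\varphi\in C_c^\infty(\mathbb R)$ and $\phi\in L^2(\mathbb R,H)$,*

$$\varphi\,\mathcal S\phi=\mathcal S(\varphi\phi+\varphi'\mathcal S\phi),\qquad \varphi\,\mathcal S^*\phi=\mathcal S^*(\varphi\phi-\varphi'\mathcal S^*\phi).\tag{2.2}$$

*The first identity also holds for $\phi=\xi\otimes e$. If $\phi\in H^j_{\rm loc}(J,H)$ on an open interval $J$, then $\mathcal S\phi,\mathcal S^*\phi\in H^{j+1}_{\rm loc}(J,H)$.*

*Proof.* Part (i) is maximal regularity in Hilbert spaces [4]. Part (ii) follows from the spectral theorem and the Gaussian bounds for the heat kernel and its time derivatives [15, Chapter 6]. The identities (2.2) are the product rule. Since $\mathcal S$ and $\mathcal S^*$ commute with $\partial_t$, the last claim follows from (i) and (2.2) by induction. $\square$

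If $e\in L^\infty(\Omega)$, then $k$ is bounded with values in $C(\bar\Omega)$, so for every $t$

$$S\xi(t)\in C(\bar\Omega),\qquad S\xi(t)|_\Gamma=0,\qquad \|S\xi(t)\|_\infty\le\|e\|_\infty\|\xi\|_M.\tag{2.3}$$

**Lemma 2.3.** *The operator $S^*$ maps $L^2(Q)$ boundedly onto $H^1_T:=\{u\in H^1(I):u(T)=0\}$. For any $\zeta\in C_c^\infty(\Omega)$ with $(\zeta,e)=1$, a right inverse is $Ru=-u'\zeta+uA\zeta$.*

*Proof.* Boundedness follows from Proposition 2.2(i). For $u\in H^1_T$ we have $\mathcal S^*Ru=u\zeta$ on $[0,T]$. $\square$

### 2.2 Existence of solutions and optimality conditions

With $f(u)=J(Su,u)$, the unregularized problem is

$$\min f(u)\quad\text{s.t.}\quad y_a\le Su\le y_b,\quad u\le u_b.\tag{P}$$

The next assumption is used only in this subsection and in Section 4.

**Assumption 2.4.** *We have $e\in L^\infty(\Omega)$ and $y_a,y_b\in C^2(\bar Q)$, and $u_b$ is Lipschitz continuous with $u_b(T)\ge0$. There are $\delta>0$ and $\tilde u\in L^2(I)$ with $\tilde u\le u_b$ and $y_a+\delta\le S\tilde u\le y_b-\delta$.*

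After decreasing $\delta$, we may assume that $\tilde u$ is Lipschitz continuous, that $\tilde u(T)=0$, and that $\tilde u\le u_b-\delta$ if $u_b(T)>0$. Indeed, by (2.3) we can replace $\tilde u$ by $\min(u_b-\delta',\phi)$, where $\phi\in C_c^\infty(I)$ is close to $\tilde u$ in $L^1(I)$ and $\delta'\in[0,u_b(T)]$ is small.

Problem (P) has a unique solution $\bar u$, with state $\bar y$. We denote the constraint violation of a control by $D_u=|Su-P(Su)|$.

**Proposition 2.5.** *Under Assumption 2.4, the zero extension of $\bar u$ is bounded and satisfies $\|\bar u(\cdot+h)-\bar u\|_{L^2(\mathbb R)}\le C\sqrt h$ for $h>0$. For all $u\in L^2(I)$ with $u\le u_b$,*

$$f(u)\ge f(\bar u)+\frac\nu2\|u-\bar u\|_I^2-C\|D_u\|_\infty.\tag{2.4}$$

*Proof.* The map $S\colon L^2(I)\to C(\bar Q)$ is bounded. The convex multiplier rule [18, Section 6.1] gives a measure $\bar\mu$ on $\bar Q$ such that $\langle y-\bar y,\bar\mu\rangle\le0$ for all continuous $y$ between the bounds, and

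$$(f'(\bar u)+S^*\bar\mu,u-\bar u)_I\ge0\quad\forall u\le u_b,\qquad S^*\bar\mu(t):=\int_{\bar Q}k(s-t,x)\,d\bar\mu(s,x).$$

Taking $y=P(Su)$ yields (2.4).

Moreover, $\bar u=\min(u_b,-\nu^{-1}S^*(\bar y-y_d+\bar\mu))$ is bounded. Proposition 2.2(ii) implies

$$\|k(t+h)-k(t)\|_\infty\le C\min(1,h/|t|),\qquad \|\Delta_hk(t)\|_\infty\le C\min(1,h^2/t^2).\tag{2.5}$$

The first bound and Minkowski's inequality give the translation estimate for $S^*(\bar y-y_d+\bar\mu)$. This estimate is preserved by taking the minimum with $u_b$ and by the zero extension. $\square$

## 3 The regularized problem

### 3.1 Problem formulation

Let $K=(\lambda+SS^*)^{-1}$, which is bounded and self-adjoint on $L^2(Q)$, and let $W_{\rm ad}=\{w\in L^2(Q):y_a\le w\le y_b\}$. The regularized problem of [13] is

$$\min f_\varepsilon(v):=f(S^*v)+\frac\varepsilon2\|v\|_Q^2\quad\text{s.t.}\quad \lambda v+SS^*v\in W_{\rm ad},\quad S^*v\le u_b\ \text{ on }[0,T].\tag{P$_\lambda$}$$

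In this section we assume that it is feasible, which forces $u_b(T)\ge0$. Its unique solution is $\bar v_\lambda$, and we put

$$\bar u_\lambda=S^*\bar v_\lambda,\qquad \bar y_\lambda=S\bar u_\lambda,\qquad \bar w=\lambda\bar v_\lambda+\bar y_\lambda,\qquad \beta=\lambda/\varepsilon,\qquad\gamma=\varepsilon/\lambda^2.$$

**Definition 3.1.** A *multiplier pair* consists of $\mu\in L^2(Q)$ and $\eta\in C([0,T])^*$ with $\eta(\{T\})=0$ and

$$f_\varepsilon'(\bar v_\lambda)+K^{-1}\mu+S\eta=0,\tag{3.1}$$

$$(\mu,w-\bar w)_Q\le0\quad\forall w\in W_{\rm ad},\tag{3.2}$$

$$\eta\ge0,\qquad\langle\bar u_\lambda-u_b,\eta\rangle=0.\tag{3.3}$$

The normalization $\eta(\{T\})=0$ is harmless because $S\delta_T=0$ in $Q$, and it is automatic if $u_b(T)>0$. Condition (3.2) says that $\bar w=y_b$ where $\mu>0$ and $\bar w=y_a$ where $\mu<0$. Equation (3.1) reads

$$\varepsilon\bar v_\lambda+q_\lambda+\lambda\mu=0,\qquad q_\lambda=S(g+\eta),\qquad g=\nu\bar u_\lambda+S^*(\bar y_\lambda-y_d+\mu)\in H^1_T.\tag{3.4}$$

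This is the optimality system of [13], with $\mu_{\lambda,b}=\mu_+$, $\mu_{\lambda,a}=\mu_-$, and $p_\lambda=\mathcal S^*(\bar y_\lambda-y_d+\mu)$. For a feasible control it is sufficient for optimality. The Slater condition of [13] is

**(S)** Some feasible $\tilde v$ satisfies $S^*\tilde v<u_b$ on $[0,T]$.

**Proposition 3.2** ([13, Theorem 3.3]). *If (S) holds, a multiplier pair exists.*

*Proof.* In the variable $w=K^{-1}v$, the convex multiplier rule gives $\eta$ with (3.3) such that $\mu:=-K(f_\varepsilon'(\bar v_\lambda)+S\eta)$ satisfies (3.2). $\square$

For any multiplier pair, (3.2) and (3.4) give

$$\bar w=P(r),\qquad \mu=\gamma(r-\bar w),\qquad r:=\bar y_\lambda-\beta q_\lambda\in L^2(I,V).\tag{3.5}$$

Since $y_a<0<y_b$ on $\Gamma$, it follows that $\bar w,\bar v_\lambda\in L^2(I,V)$. We always use the left-continuous representatives of $r$ and $\bar w$, and we set

$$N(t)=\{x\in\Omega:y_a(t,x)<r(t,x)<y_b(t,x)\},\qquad\omega(t)=\int_{N(t)}e^2\,dx.$$

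A time $t\in(0,T]$ is called *regular* if $\omega(t)>0$. If $e$ is bounded, then $N(t)$ contains all points close to $\Gamma$ by (2.3). Hence

$$e\in L^\infty(\Omega),\quad\operatorname{supp}e\cap\Gamma\ne\emptyset\qquad\Longrightarrow\qquad\text{every }t\in(0,T]\text{ is regular}.\tag{3.6}$$

### 3.2 Existence and uniqueness of Lagrange multipliers

We replace (S) by two conditions:

**(C1)** Some $\hat v\in L^2(I,V)$ is feasible for (P$_\lambda$).

**(C2)** We have $\lambda\ell+\Theta(\bar y_\lambda)>0$, where

$$\ell=\liminf_{t\uparrow T}\frac{u_b(t)}{T-t},\qquad\Theta(y)=\int_\Omega\Big(e\,y(T)-\min\{e\,y_a(T),e\,y_b(T)\}\Big)dx.$$

Condition (C1) involves no strict inequality. Condition (C2) holds automatically if $u_b(T)>0$, since then $\ell=\infty$. Corollary 4.3 verifies it for small parameters in many cases with $u_b(T)=0$.

The key to this subsection is a unique continuation property.

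**Lemma 3.3.** *Let $w\in L^2(I,V)$, $\mu\in L^2(Q)$, and $\eta\in C([0,T])^*$. Suppose that $K^{-1}\mu+S\eta=0$ and that $\mu=0$ a.e. on $\{y_a<w<y_b\}$. Then $\mu=0$, and $\eta$ is a multiple of $\delta_T$.*

*Proof.* Put $\xi=S^*\mu\,dt+\eta$ and $\phi=S\xi$, so that $\phi=-\lambda\mu$ in $Q$. It suffices to show that $\xi$ vanishes on $[0,T)$.

Let $d=\operatorname{dist}(\cdot,\Gamma)$ and $Q_h=I\times\{d<h\}$. There is $c>0$ such that $y_a\le-c$ and $y_b\ge c$ on $Q_h$ for all small $h$. Thus $\phi$, and therefore $\nabla\phi$, vanishes a.e. on $Q_h\cap\{|w|<c\}$. Hardy's inequality gives $w/d\in L^2(Q)$, so

$$\frac1h\int_{Q_h}|\nabla\phi|\le\frac1c\int_{Q_h}\frac{|w|}d\,|\nabla\phi|\longrightarrow0\qquad(h\to0).\tag{3.7}$$

For $\psi\in C_c^\infty((-\infty,T)\times\mathbb R^n)$, test the equation for $\phi$ with $\min(1,d/h)\psi$. By (3.7), the term containing the gradient of the cut-off disappears in the limit. Hence the spatial zero extension of $\phi$ solves the heat equation on $(-\infty,T)\times\mathbb R^n$ with source $\xi\otimes e$. It vanishes for $t\le0$ and is bounded in $L^2(\mathbb R^n)$. By uniqueness for the Cauchy problem,

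$$\phi(t,x)=\int_{[0,t)}a_x(t-s)\,d\xi(s),\qquad a_x(t):=\int_\Omega G(t,x-x')e(x')\,dx',$$

where $G$ is the heat kernel of $\mathbb R^n$. For $x\notin\bar\Omega$, the right-hand side is continuous in $(t,x)$, so it vanishes for all $t<T$.

The function $x\mapsto a_x(1)$ is real analytic, and its Fourier transform is not zero. We can therefore fix $x\notin\bar\Omega$ with $a_x(1)\ne0$. Then $a_x$ is bounded and analytic on $(0,\infty)$, and it vanishes on no interval. With $Z(t)=\xi([0,t))$, integration in time gives $a_x*Z=0$ on $I$.

Titchmarsh's theorem [17] states that if the convolution of two functions in $L^1(I)$ vanishes on $I$, then they vanish a.e. on $(0,t_1)$ and $(0,t_2)$, respectively, with $t_1+t_2\ge T$. Here $t_1=0$, and so $Z=0$. $\square$

**Lemma 3.4.** *Assume (C1). If $\mu\in L^2(Q)$ and a probability measure $\eta$ satisfy $K^{-1}\mu+S\eta=0$, (3.2), and (3.3), then $\mu=0$, $\eta=\delta_T$, and $u_b(T)=0$.*

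*Proof.* Let $\hat w=K^{-1}\hat v\in L^2(I,V)$. Testing the equation with $\hat v-\bar v_\lambda$ gives

$$(\mu,\hat w-\bar w)_Q+\langle S^*\hat v-u_b,\eta\rangle=0.$$

Both integrands are nonpositive, so $\mu(\hat w-\bar w)=0$ a.e. Hence $\mu=0$ on $\{y_a<\hat w<y_b\}$, and Lemma 3.3 applies. Finally, (3.3) gives $u_b(T)=\bar u_\lambda(T)=0$. $\square$

**Theorem 3.5.** *Let Assumption 2.1 hold and let (P$_\lambda$) be feasible.*

(i) *There is at most one multiplier pair.*

(ii) *If (C1) and (C2) hold, a multiplier pair exists. If a multiplier pair exists, (C1) holds.*

(iii) *If $u_b(T)>0$, then (S), (C1), and the existence of a multiplier pair are equivalent.*

(iv) *If $e\in L^\infty(\Omega)$ and $\operatorname{supp}e\cap\Gamma\ne\emptyset$, a multiplier pair exists if and only if (C1) and (C2) hold.*

*Proof.* (i) By (3.5), the difference of two multiplier pairs satisfies the hypotheses of Lemma 3.3 with $w=\bar w$.

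(ii) If a multiplier pair exists, take $\hat v=\bar v_\lambda$. Conversely, assume (C1) and (C2). The problem with bound $u_b+1/j$ satisfies (S). Let $v_j$ be its solution and $(\mu_j,\eta_j)$ its multiplier pair, and let $u_j,y_j,w_j,g_j,r_j$ be the associated quantities.

We have $f_\varepsilon(v_j)\le f_\varepsilon(\bar v_\lambda)$, and weak limit points of $(v_j)$ are feasible for (P$_\lambda$). Strong convexity gives $v_j\to\bar v_\lambda$ in $L^2(Q)$. Consequently $w_j\to\bar w$ in $L^2(Q)$, $u_j\to\bar u_\lambda$ uniformly, and $y_j\to\bar y_\lambda$ in $C([0,T],H)$.

Put $m_j=\|\eta_j\|_M$ and recall that $\mu_j=-K(f_\varepsilon'(v_j)+S\eta_j)$. If $(m_j)$ has a bounded subsequence, we pass to weak and weak-$*$ limits in (3.1)–(3.3) and remove any atom at $T$. This gives a multiplier pair.

Suppose instead that $m_j\to\infty$. Lemma 3.4 applies to every weak limit point of $(\mu_j,\eta_j)/m_j$. Hence

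$$\mu_j/m_j\rightharpoonup0,\qquad\eta_j/m_j\overset*\rightharpoonup\delta_T.$$

Since $S^*\colon L^2(Q)\to C([0,T])$ is compact, $g_j/m_j\to0$ uniformly. Let $t_j=\max\operatorname{supp}\eta_j$. Then $t_j\to T$, and $t_j<T$ because $u_j(T)=0<u_b(T)+1/j$. For $s\in(t_j,T]$,

$$\Big\|\frac{S\eta_j(s)}{m_j}-e\Big\|\le\int\sup_{0<\tau\le T-t}\|k(\tau)-e\|\,\frac{d\eta_j(t)}{m_j}\longrightarrow0.$$

Thus $r_j(s_j)/m_j\to-\beta e$ in $H$ for every choice of $s_j\in(t_j,T]$. By (3.5), the uniformly bounded functions $w_j(s_j)$ converge in measure to $y_a(T)$ on $\{e>0\}$ and to $y_b(T)$ on $\{e<0\}$. The relaxed bound is active at $t_j$, so

$$\frac{\lambda u_b(t_j)}{T-t_j}\le\frac{\lambda u_j(t_j)}{T-t_j}=\frac1{T-t_j}\int_{t_j}^T\big(k(s-t_j),w_j(s)-y_j(s)\big)\,ds\longrightarrow-\Theta(\bar y_\lambda).$$

This contradicts (C2).

(iii) By Proposition 3.2 and (ii), it remains to show that (C1) implies (S). If (S) fails, the convex set $\{S^*Kw-u_b:w\in W_{\rm ad}\}$ misses the open cone of strictly negative functions in $C([0,T])$. Separation gives a probability measure $\eta$ with

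$$\langle S^*Kw-u_b,\eta\rangle\ge0\quad\forall w\in W_{\rm ad}.$$

Equality must hold for $w=\bar w$. Hence $\eta$ and $\mu=-KS\eta$ satisfy (3.2) and (3.3). Lemma 3.4 yields $u_b(T)=0$, a contradiction.

(iv) Only the necessity of (C2) remains. Let a multiplier pair exist. By left-continuity of $\bar w$,

$$\lambda\ell\ge\lim_{t\uparrow T}\frac{\lambda\bar u_\lambda(t)}{T-t}=(e,\bar w(T)-\bar y_\lambda(T))>-\Theta(\bar y_\lambda).$$

The last inequality is strict because $T$ is regular by (3.6). $\square$

If $u_b(T)=0$ and $e$ is not as in (iv), we do not claim that (C2) is necessary.

### 3.3 Regularity of the multiplier of the control bound

**Theorem 3.6.** *Let $(\mu,\eta)$ be a multiplier pair and let $2\le p\le\infty$. Assume $u_b\in W^{2,p}_{\rm loc}(I)$ and $y_a,y_b\in W^{1,p}_{\rm loc}(I,H)$. If $p=\infty$, assume also $e\in H^\alpha(\Omega)$ for some $\alpha>0$. Then the set $I_{\rm reg}$ of regular times in $I$ is open, and*

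$$\eta\in L^p_{\rm loc}(I_{\rm reg}),\qquad \bar v_\lambda,\ q_\lambda,\ \mu\in W^{1,p}_{\rm loc}(I_{\rm reg},H),\qquad\bar u_\lambda\in W^{2,p}_{\rm loc}(I_{\rm reg}).$$

*In particular, if $e$ is bounded and its support meets $\Gamma$, then $\eta=\eta_0\delta_0+\eta_1\,dt$ with $\eta_0\ge0$ and $\eta_1\in L^1(I)\cap L^p_{\rm loc}(I)$.*

*Proof.* Put $r_0=S(\bar u_\lambda-\beta g)$ and $\psi=\lambda u_b+S^*\bar y_\lambda$. Proposition 2.2(iii) gives $r_0,\bar y_\lambda\in H^2_{\rm loc}(I,H)$ and $S^*\bar y_\lambda\in H^3_{\rm loc}(I)$, so $\psi\in W^{2,p}_{\rm loc}(I)$. The optimality system implies

$$\bar w=P(r_0-\beta S\eta),\qquad S^*\bar w\le\psi\ \text{ with equality on }\operatorname{supp}\eta.\tag{3.8}$$

Fix a regular time $t_0\in I$.

*Step 1: there is no atom at $t_0$.* We have

$$\frac1h\Delta_hS^*\bar w(t_0)=\frac1h\int_{-h}^\infty(\Delta_hk(s),\bar w(t_0+s))\,ds.$$

As $h\to0$, $\Delta_hk$ tends to $e$ uniformly on $(-h,0)$ and to $-e$ uniformly on $(0,h)$. On the remaining interval,

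$$\frac1h\int_h^\infty\|\Delta_hk(s)\|\,ds=\int_0^\infty\|(1-\mathcal E(h))^2\mathcal E(h\tau)e\|\,d\tau\longrightarrow0,$$

because the integrand tends to zero and is bounded by $C\min(1,\tau^{-2})$. Therefore

$$\frac1h\Delta_hS^*\bar w(t_0)\longrightarrow(e,\bar w(t_0)-\bar w(t_0+)).$$

Suppose $m=\eta(\{t_0\})>0$. Then (3.8) gives $\Delta_hS^*\bar w(t_0)\le\Delta_h\psi(t_0)=o(h)$, so the limit is nonpositive. By (2.1), however, the limit equals

$$\int_\Omega e\,\big[P(r(t_0))-P(r(t_0)-\beta me)\big]\,dx.$$

The integrand is nonnegative, and it is positive on $N(t_0)\cap\{e\ne0\}$. This is a contradiction.

Hence $r$ is continuous at $t_0$ with values in $H$, which implies $\int_{N(t_0)\setminus N(t)}e^2\to0$ as $t\to t_0$. There are thus $c_0>0$ and an open interval $J\Subset I$ containing $t_0$ such that

$$\int_{N(s)\cap N(t)}e^2\,dx\ge c_0\qquad\forall s,t\in J.\tag{3.9}$$

In particular, $I_{\rm reg}$ is open.

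*Step 2: localization and splitting.* From now on, operators and norms refer to the whole time axis, and $N(t)=\emptyset$ for $t\notin I$. For $0\le\varphi\in C_c^\infty(J)$ put

$$\tilde\eta=\beta\varphi\eta,\quad\tilde w=\varphi\bar w,\quad\tilde r=\varphi r_0-\beta\mathcal S(\varphi'S\eta),\quad\tilde\psi=\varphi\psi+S^*(\varphi'\mathcal S^*\bar w).$$

Then $\tilde r\in H^1(\mathbb R,H)$ and $\tilde\psi\in H^2(\mathbb R)$. By (2.2) and (3.8), we have $\varphi r=\tilde r-S\tilde\eta$ and

$$\tilde w=\max\{\varphi y_a,\min\{\tilde r-S\tilde\eta,\varphi y_b\}\},\qquad S^*\tilde w\le\tilde\psi\ \text{ with equality on }\Lambda:=\operatorname{supp}\tilde\eta.\tag{3.10}$$

Write $E=\partial_tS=B-M$, where $M=AS$. For every $\kappa>0$ there is a splitting $M=M_1+M_2$ with two properties:

- $M_1$ is convolution with a kernel in $L^1(\mathbb R,H)\cap L^2(\mathbb R,H)$.
- $M_2$ and $M_2^*$ have norm at most $\kappa$ between the $L^2$ spaces and between the $L^p$ spaces.

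For $p<\infty$, write $e=e_1+e_2$ with $e_1\in D(A)$ and $\|e_2\|$ small, and use Proposition 2.2(i). For $p=\infty$, we may take $\alpha<1/2$, so that $e\in D(A^{\alpha/2})$ and $\|Ak(t)\|\le Ct^{\alpha/2-1}$. Together with exponential decay, this gives $Ak\in L^1(\mathbb R,H)$, and we split this kernel at a small positive time. In both cases, $E$ and $E^*$ are bounded in $L^2$ and in $L^p$.

*Step 3: $\eta\in L^2_{\rm loc}(J)$.* Let $\eta_h(t)=h^{-1}\tilde\eta([t,t+h))$. Then $\|\eta_h\|_{L^1}=\|\tilde\eta\|_M$ and $\partial_hS\tilde\eta=E\eta_h$. Let $\chi_h(t)$ be the indicator function of $N(t)\cap N(t+h)$, and let

$$\rho_h=|\partial_h\tilde r|+|\partial_h(\varphi y_a)|+|\partial_h(\varphi y_b)|,$$

which is bounded in $L^2$ uniformly in $h$. Where $\chi_h=1$, we have $\partial_h\tilde w=\partial_h\tilde r-E\eta_h$. Elsewhere we use that the max-min expression in (3.10) is nondecreasing and 1-Lipschitz in each argument. This gives the pointwise inequality

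$$E\eta_h\,\partial_h\tilde w\le-\chi_h|E\eta_h|^2+\rho_h|E\eta_h|.$$

On the other hand, (3.10) implies $\Delta_hS^*\tilde w\le\Delta_h\tilde\psi$ on $\Lambda$. Hence

$$-\int_{\mathbb R}(E\eta_h,\partial_h\tilde w)\,dt=h^{-2}\langle\Delta_hS^*\tilde w,\tilde\eta\rangle\le h^{-2}\langle\Delta_h\tilde\psi,\tilde\eta\rangle=\int_{\mathbb R}\eta_h\,\partial_h\tilde\psi'\,dt.$$

Together these inequalities yield $\|\chi_hE\eta_h\|_{L^2}^2\le C\|\eta_h\|_{L^2}$. For small $h$, (3.9) applies on the support of $\eta_h$, and so

$$\begin{aligned}\sqrt{c_0}\,\|\eta_h\|_{L^2}\le\|\chi_hB\eta_h\|_{L^2}&\le\|\chi_hE\eta_h\|_{L^2}+\|M_1\eta_h\|_{L^2}+\|M_2\eta_h\|_{L^2}\\&\le C\|\eta_h\|_{L^2}^{1/2}+C_\kappa\|\tilde\eta\|_M+\kappa\|\eta_h\|_{L^2}.\end{aligned}$$

Choosing $\kappa<\sqrt{c_0}$ bounds $\eta_h$ in $L^2$. Since $\eta_h\to\tilde\eta$ as distributions, $\tilde\eta\in L^2(\mathbb R)$.

*Step 4: $\eta\in L^p_{\rm loc}(J)$.* Since $\varphi$ was arbitrary, Step 3 shows that $S\eta,\bar w\in H^1_{\rm loc}(J,H)$. Proposition 2.2(iii) now gives $\tilde r\in H^2(\mathbb R,H)$ and $\tilde\psi''\in L^2\cap L^p$.

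Let $\chi(t)$ be the indicator function of $N(t)$. Weak derivatives of two functions agree a.e. on the set where the functions agree. Applied to the first part of (3.10), this gives

$$\partial_t\tilde w=-\chi E\tilde\eta+\rho,\qquad\rho\in L^2(\mathbb R,H)\cap L^p(\mathbb R,H).$$

Applied twice to the second part, it gives $\tilde\psi''=(S^*\tilde w)''=-E^*\partial_t\tilde w$ a.e. on $\Lambda$. Now

$$E^*\chi E=\omega-B^*\chi M-M^*\chi E,$$

and $\omega\ge c_0$ on $\Lambda$. Therefore $\tilde\eta=L\tilde\eta+b$, where

$$L=\frac{1_\Lambda}\omega\big(B^*\chi M_2+M_2^*\chi E\big),\qquad b=\frac{1_\Lambda}\omega\big(\tilde\psi''+E^*\rho+B^*\chi M_1\tilde\eta+M_1^*\chi E\tilde\eta\big).$$

The operators $M_1$ and $M_1^*$ map $L^2$ into $L^2\cap L^\infty$, so $b\in L^2\cap L^p$. For small $\kappa$, the operator $L$ is a strict contraction on both $L^2(\mathbb R)$ and $L^p(\mathbb R)$. Hence $\tilde\eta=\sum_{j\ge0}L^jb\in L^p(\mathbb R)$.

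It follows that $\varphi r,\tilde w\in W^{1,p}(\mathbb R,H)$ and $S^*\tilde w\in W^{2,p}(\mathbb R)$. The remaining claims follow from (2.2), (3.5), and (3.6). $\square$

### 3.4 Further aspects

Three examples show that the restrictions above are needed. They share one construction. Given a bounded $e$, a function $g\in H^1_T$, and a measure $\eta\ge0$, define

$$q=S(g+\eta),\quad v=\max\{-1,\min\{-q/\varepsilon,1\}\},\quad\mu=-\frac{\varepsilon v+q}\lambda,\quad u=S^*v,\quad y=Su.$$

Take $y_a=y-\lambda$, $y_b=y+\lambda$, $y_d=y+\mu-R(g-\nu u)$, and any continuous $u_b\ge u$ with equality on $\operatorname{supp}\eta$. Then Assumption 2.1 and (3.2)–(3.4) hold, so $v=\bar v_\lambda$. The state bounds lie in $H^2_{\rm loc}(I,H)\subset W^{1,\infty}_{\rm loc}(I,H)$. If $e\in D(A)$ and $v\in W^{1,\infty}(I,H)$, then $u\in W^{2,\infty}(I)$, because

$$u'(t)=-(e,v(t))+\int_0^{T-t}(Ak(s),v(t+s))\,ds.$$

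**Example 3.7 (arbitrary measures at irregular times).** Let $0\le e\in C_c^\infty(\Omega)$, $e\neq0$, and let $\eta\ge0$ be any finite measure supported in $[t_1,t_2]\subset I$. Take $g=c(T-t)$ with $c$ so large that $Sg\ge\varepsilon$ on $[t_1/2,T]\times\operatorname{supp}e$. This is possible since the heat kernel is strictly positive.

On $\operatorname{supp}e$ we then have $q=Sg$ for $t\le t_1$ and $v=-1$ for $t\ge t_1/2$. Moreover, $k$ is Lipschitz continuous from $\mathbb R$ to $L^2(\Omega\setminus\operatorname{supp}e)$. Hence $v\in W^{1,\infty}(I,H)$. With $u_b=u+(t-t_2)_+^2$, the data satisfy the hypotheses of Theorem 3.6 for $p=\infty$. By Theorem 3.5, (S) holds and the prescribed $\eta$ is the only multiplier.

**Example 3.8 (an atom at $t=0$).** Let $e>0$ be a first eigenfunction of $A$, and take $g=0$, $\eta=\delta_0$, and $u_b=u+t$. The hypotheses of Theorem 3.6 hold for $p=\infty$, all times in $(0,T]$ are regular, and $\eta_0=1$.

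**Example 3.9 ((C2) cannot be omitted).** With the same $e$, take $g=0$, the infinite measure $d\eta=dt/(T-t)$, and $u_b=u$. Then $q(t)$ is a multiple of $e$ that grows like $|\log(T-t)|$. Thus $q\in L^2(I,V)$, and the duality relation in (2.1) still holds by Fubini's theorem. As before, $v$ is optimal, and it satisfies (C1). But $v(t)\to-1$ in $H$ as $t\uparrow T$, so $\lambda\ell=-\lambda\int_\Omega e=-\Theta(y)$. By Theorem 3.5(iv), no multiplier pair exists.

## 4 Vanishing regularization parameters

Assumption 2.4 holds throughout this section, and constants do not depend on $\lambda$ or $\varepsilon$. We take $\varepsilon\le1\le\gamma$ and write

$$\sigma=\gamma^{-2/(n+4)},\qquad F_\gamma(u)=f(u)+\frac\gamma2\|D_u\|_Q^2.$$

If $v$ is feasible for (P$_\lambda$), then $D_{S^*v}\le\lambda|v|$, and hence

$$F_\gamma(S^*v)\le f_\varepsilon(v).\tag{4.1}$$

**Lemma 4.1.** *If $u\le u_b$ and $F_\gamma(u)\le f(\bar u)+\vartheta$ with $\vartheta\ge0$, then*

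$$\|u-\bar u\|_I^2+\gamma\|D_u\|_Q^2+\|D_u\|_\infty\le C(\vartheta+\sigma).$$

*Proof.* Apply the comparison principle to $Su-y_b$ and $y_a-Su$, which are negative on $\Gamma$. With Proposition 2.2(ii) we obtain

$$\|D_u(t)\|_\infty\le C(t-s)^{-n/4}\|D_u(s)\|+C\int_s^t(1+|u|)\,d\tau\qquad(0\le s<t\le T).$$

For $t\le2\sigma$, take $s=0$, where $D_u(0)=0$. Otherwise, average over $s\in(t-2\sigma,t-\sigma)$. Put $X^2=\|u-\bar u\|_I^2+\gamma\|D_u\|_Q^2$. Since $\bar u$ is bounded and $\sigma^{-(n+2)/4}=\sqrt{\sigma\gamma}$, we get

$$\|D_u\|_\infty\le C(\sigma+\sqrt\sigma X).$$

Now (2.4) gives $X^2\le C(\vartheta+\sigma+\sqrt\sigma X)$, and Young's inequality completes the proof. $\square$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.4 hold. If $\varepsilon$ and $\lambda^2/\varepsilon$ are sufficiently small, then (P$_\lambda$) satisfies (C1), and*

$$\|\bar u_\lambda-\bar u\|_I+\|\bar y_\lambda-\bar y\|_{C(\bar Q)}+\sqrt\varepsilon\,\|\bar v_\lambda\|_Q\le C\Big(\varepsilon^{1/4}+(\lambda^2/\varepsilon)^{1/(n+4)}\Big).$$

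*Proof.* Let $h=\sqrt\varepsilon$ and $m_h(t)=\frac1{2h}\int_{t-h}^{t+h}\bar u\,ds$ for $t\in\mathbb R$. Then $\|m_h\|_{L^2(\mathbb R)}\le\|\bar u\|_I$. Proposition 2.5 gives

$$\|m_h\|_\infty\le C,\qquad\|m_h'\|_\infty\le C/h,\qquad\|m_h'\|_{L^2(\mathbb R)}^2\le C/h.\tag{4.2}$$

By the second bound in (2.5),

$$\|k*(m_h-\bar u)\|_\infty=\Big\|\frac1{2h}\int_0^h(\Delta_sk)*\bar u\,ds\Big\|_\infty\le Ch.$$

On $[0,T]$ define $u_h=\min\{u_b,\ \min(1,(T-t)/h)\,m_h\}$. This function belongs to $H^1_T$ and satisfies the bounds (4.2) on $I$. On $[h,T-h]$ we have $m_h\le u_b+Ch$, so the zero extension of $u_h$ differs from $m_h$ by $O(h)$ in $L^1(\mathbb R)$. Consequently

$$\|Su_h-\bar y\|_\infty\le Ch,\qquad f(u_h)\le f(\bar u)+Ch.$$

For $\theta\in[0,1]$ let $v=R((1-\theta)u_h+\theta\tilde u)\in L^2(I,V)$. Then $S^*v\le u_b$, and

$$\lambda\|v\|_\infty\le C\lambda/h=C\gamma^{-1/2},\qquad\varepsilon\|v\|_Q^2\le Ch.$$

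Thus $v$ is feasible for $\theta=C'(h+\gamma^{-1/2})$ with a sufficiently large fixed $C'$. This proves (C1). Since $\gamma^{-1/2}\le\sigma$, convexity of $f$ gives

$$f_\varepsilon(\bar v_\lambda)\le f_\varepsilon(v)\le f(\bar u)+C(\sqrt\varepsilon+\sigma).\tag{4.3}$$

The control estimate follows from (4.1) and Lemma 4.1, and the state estimate from (2.3). Lemma 4.1 and (2.4) also give $f(\bar u_\lambda)\ge f(\bar u)-C(\sqrt\varepsilon+\sigma)$. Together with (4.3), this bounds $\varepsilon\|\bar v_\lambda\|_Q^2$. $\square$

We can now verify the conditions of Section 3 from the data of (P). In the case of constant state bounds, this includes compactly supported shape functions.

**Corollary 4.3.** *In addition to Assumptions 2.1 and 2.4, suppose that $\operatorname{supp}e$ meets $\Gamma$ or that $y_a$ and $y_b$ are constant.*

(i) *If $\varepsilon$ and $\lambda^2/\varepsilon$ are sufficiently small, exactly one multiplier pair exists, also when $u_b(T)=0$.*

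(ii) *If $u_b(T)>0$ and $\varepsilon$ and $\lambda/\varepsilon$ are sufficiently small, every $t\in(0,T]$ is regular.*

*Proof.* We first find $x_0\in\operatorname{supp}e$ such that

$$y_a(t,x_0)<\bar y(t,x_0)<y_b(t,x_0)\qquad\forall t\in[0,T].\tag{4.4}$$

Any point of $\operatorname{supp}e\cap\Gamma$ will do. If there is none, the bounds are constant, and we choose an open ball $U$ disjoint from $\operatorname{supp}e$ with $\bar U\subset\Omega$ and $x_0\in\partial U\cap\operatorname{supp}e$.

The function $\bar y=k*\bar u$ stays between the bounds for all $t\in\mathbb R$. It solves the homogeneous heat equation in $\mathbb R\times U$ and vanishes for $t\le0$. By the strong maximum principle, it lies strictly between the bounds there. Since $\bar ue$ is bounded, $\nabla\bar y$ is continuous in $\mathbb R\times\Omega$. If a bound were attained at $(t,x_0)$, we would have $\nabla\bar y(t,x_0)=0$. This contradicts Hopf's boundary point lemma [16, Chapter 3] in $\mathbb R\times U$, and (4.4) follows.

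(i) The integrand of $\Theta(\bar y)$ is nonnegative, and (4.4) gives $\Theta(\bar y)>0$. We have $\ell>-\infty$ and $\lambda\to0$, and $\Theta(\bar y_\lambda)\to\Theta(\bar y)$ by Theorem 4.2. Hence (C2) holds for small parameters, and Theorem 3.5 applies.

(ii) Let $\tilde v=R\tilde u$. For small $\lambda$, the function $K^{-1}\tilde v$ stays at distance at least $\delta/2$ from both state bounds. Testing (3.1) with $\tilde v-\bar v_\lambda$ gives

$$\frac\delta2\|\mu\|_{L^1(Q)}+\delta\|\eta\|_M\le(f_\varepsilon'(\bar v_\lambda),\tilde v-\bar v_\lambda)_Q\le f_\varepsilon(\tilde v)\le C.$$

Since $\|S^*\mu\|_\infty\le\|e\|_\infty\|\mu\|_{L^1(Q)}$, (2.3) and (3.4) bound $q_\lambda$ uniformly. Therefore $r=\bar y_\lambda-\beta q_\lambda\to\bar y$ uniformly. By (4.4) and the continuity of $r(t)$, each $N(t)$ contains all points of $\Omega$ near $x_0$. $\square$

It remains to show that both terms in Theorem 4.2 are necessary.

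**Theorem 4.4.** *For each $n\in\{1,2,3\}$ there are smooth data on a cube that satisfy Assumptions 2.1 and 2.4, and a constant $c>0$, such that*

$$\|\bar u_\lambda-\bar u\|_I\ge c\Big(\varepsilon^{1/4}+(\lambda^2/\varepsilon)^{1/(n+4)}\Big)$$

*whenever $\varepsilon$ and $\lambda^2/\varepsilon$ are sufficiently small.*

*Proof.* Let $\Omega=(-\pi/2,\pi/2)^n$, $T=\nu=1$, and $e=\prod_i\cos x_i$, so that $Ae=ne$. Define $R$ using some $\zeta\in C_c^\infty(\Omega\setminus\{0\})$. Put

$$Y=t+(n+2)t(1-t),\qquad\bar y=Ye,\qquad\bar u=Y'+nY,\qquad y_a=-1,\qquad y_b=Y+1-t\ge1,$$

and let $u_b$ be a constant larger than $\|\bar u\|_\infty$. The zero control is a Slater point. The upper state bound is active only at $(1,0)$. For $\bar\mu=\delta_{(1,0)}$ we have $S^*\bar\mu=\exp(-n(1-t))$ on $I$. Since $\bar u(1)=-1$, we may set $y_d=\bar y+R(\bar u+S^*\bar\mu)$. Then $f'(\bar u)+S^*\bar\mu=0$, so $\bar u$ solves (P).

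*Case 1: $\sqrt\varepsilon\le\kappa\sigma$,* where $\kappa\in(0,1]$ is fixed below. Let $u_\gamma$ minimize $F_\gamma$ over $\{u\le u_b\}$, and put $y_\gamma=Su_\gamma$ and $D=D_{u_\gamma}$. By Lemma 4.1 with $\vartheta=0$, we have $y_\gamma\to\bar y$ uniformly and

$$D=(y_\gamma-y_b)_+,\qquad\|D\|_\infty+\gamma\|D\|_Q^2\le C\sigma.$$

Since $y_\gamma(t,x)=y_\gamma(t,0)e(x)$, the inequality $D(t,x)>0$ implies $e(x)>1/(1+C\sigma)$, and hence $|x|\le C\sqrt\sigma$.

The function $a=\gamma S^*D$ solves $-a'+na=\gamma(D,e)$ with $a(1)=0$, and the optimality condition is $u_\gamma=\min\{u_b,-S^*(y_\gamma-y_d)-a\}$. Using $\gamma=\sigma^{-2-n/2}$ and the size of the support of $D$, we obtain

$$\|a\|_{W^{1,\infty}(I)}+\|u_\gamma\|_{W^{1,\infty}(I)}\le\frac C\sigma,\qquad\|a\|_{H^1(I)}+\|u_\gamma\|_{H^1(I)}\le\frac C{\sqrt\sigma}.\tag{4.5}$$

As $u_\gamma(1)=0$ and $\bar u(1)=-1$, we have $|u_\gamma-\bar u|\ge1/2$ on an interval of length proportional to $\sigma$. Thus

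$$\|u_\gamma-\bar u\|_I\ge c_1\sqrt\sigma.\tag{4.6}$$

To compare $u_\gamma$ with $\bar u_\lambda$, set

$$v=-\frac D\lambda+R\Big(u_\gamma+\frac a{\gamma\lambda}\Big).$$

Then $S^*v=u_\gamma$ and $\lambda v+y_\gamma=\min(y_\gamma,y_b)+R(\lambda u_\gamma+a/\gamma)$. By (4.5), the last term is bounded by $C(\lambda+\gamma^{-1})/\sigma\to0$. It is supported in $[0,1]\times\operatorname{supp}\zeta$, where $\bar y$ stays away from both bounds. Hence $v$ is feasible for small parameters. Again by (4.5),

$$\sqrt\varepsilon\,\|v\|_Q\le\sqrt\gamma\,\|D\|_Q+C(\sqrt\varepsilon+\gamma^{-1/2})\,\sigma^{-1/2}.$$

Squaring gives $f_\varepsilon(v)\le F_\gamma(u_\gamma)+C(\sqrt\varepsilon+\gamma^{-1/2})$. Strong convexity of $F_\gamma$ and (4.1) now yield

$$\frac12\|\bar u_\lambda-u_\gamma\|_I^2\le F_\gamma(\bar u_\lambda)-F_\gamma(u_\gamma)\le f_\varepsilon(v)-F_\gamma(u_\gamma)\le C(\kappa+\sigma^{n/4})\,\sigma,$$

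with $C$ independent of $\kappa$. Fix $\kappa$ sufficiently small. For small $\sigma$, (4.6) then gives $\|\bar u_\lambda-\bar u\|_I\ge\frac12c_1\sqrt\sigma$, which proves the claim in this case.

*Case 2: $\sqrt\varepsilon>\kappa\sigma$.* Theorem 4.2 and Lemma 2.3 give $\|\bar u_\lambda-\bar u\|_{H^1(I)}\le C\varepsilon^{-1/4}$. Therefore

$$1=|\bar u_\lambda(1)-\bar u(1)|^2\le C\|\bar u_\lambda-\bar u\|_I\,\|\bar u_\lambda-\bar u\|_{H^1(I)}\le C\varepsilon^{-1/4}\|\bar u_\lambda-\bar u\|_I.$$

Since $\sqrt\sigma\le C\varepsilon^{1/4}$ in this case, the claim follows. $\square$

The two error terms balance for $\varepsilon=\lambda^{8/(n+8)}$, which gives

$$\|\bar u_\lambda-\bar u\|_I\le C\lambda^{2/(n+8)}.$$

By Theorem 4.4, no coupling with $\varepsilon\to0$ and $\lambda^2/\varepsilon\to0$ has a better worst-case order. This choice also satisfies $\lambda/\varepsilon\to0$, as required in Corollary 4.3(ii). Finally, the approximability assumption proposed in [13] asks that $\bar u$ be a uniform limit of functions $S^*v$, which forces $\bar u(T)=0$. It fails in the example above, where Theorem 4.2 nevertheless applies.
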